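# Three realizations are necessary and sufficient for root-$n$ estimation of interference under heterogeneous Gaussian spatial confounding on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadogeorgou and Samanta study local and interference effects under unmeasured spatial confounding, using a Gaussian model whose dependence parameters are shared by all locations. We ask how far this homogeneity can be relaxed. On their ring of $n$ units, we keep the causal effects constant and additive. We let the nearest-neighbor dependence vary by location, subject to uniform bounds and positivity, and let the confounder act nonlinearly on the outcome. The interference effect remains identifiable as $n\to\infty$. However, its minimax error is at least of order $(\log n)^{-3/2}$ from one realization, exactly of order $\sqrt{(\log n)/n}$ from two independent realizations, and exactly of order $n^{-1/2}$ from three. The lower bounds hold on every network of bounded degree, arbitrarily close to the homogeneous model. Even with their linear outcome model, arbitrarily small location-specific changes in the precision matrix rule out root-$n$ estimation of either effect from two realizations, and cost a power of $n$ with one.

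## 1 Introduction

Studies of air pollution and health often rest on one map of exposures and one map of outcomes. When outcomes are associated with exposures nearby, the explanation may be transport of the pollutant, or an unrecorded cause that varies over space. A model for the spatial dependence can distinguish the two. That dependence is unlikely to be the same everywhere, so it matters which conclusions survive when it is not.

Schnell and Papadogeorgou (2020) proposed a joint conditional autoregressive (CAR) model for an exposure and an unmeasured confounder. Papadogeorgou and Samanta (2023), henceforth PS, added interference and neighborhood confounding. Their Assumption 5 allows general precision matrices. Because these cannot be learned from one realization, PS specialize to a five-parameter CAR form, for which their Theorem 1 states identifiability on a ring. Tang, Li and Li (2026) proved identifiability on general networks, without interference and with known spatial weights. These results leave open whether known weights are needed to estimate the *causal effects*.

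Identifiable effects need not be estimable. Datta and Stein (2025) study this issue for spatial confounding under infill asymptotics, and Hayes and Levin (2024) for peer effects when degrees grow. Our networks grow with bounded degree, and the difficulty comes from incidental parameters (Neyman and Scott, 1948). In panel models such parameters can destroy the root-$n$ rate while preserving identification (Chamberlain, 2010). Bonhomme and Dano (2023) characterize moment conditions that eliminate them on networks.

Our estimators use the double negative control idea of Kuroki and Pearl (2014) and Miao, Geng and Tchetgen Tchetgen (2018). Egami and Tchetgen Tchetgen (2021) apply it to one network under a correctly specified confounding bridge function. In our model that function is unknown and differs from unit to unit.

We make the following contributions. (a) On the ring, we identify the interference effect under unknown, bounded, positive spatial weights and nonlinear confounding. (b) In that model, we find its minimax rate for every fixed number $T\ge2$ of realizations, with closed-form estimators. (c) On any network of bounded degree, we construct small perturbations of the PS model under which one realization gives no polynomial rate. (d) We show that root-$n$ estimation from one or two realizations fails even if the PS outcome model is exactly right and only the precision matrix is perturbed.

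## 2 Causal inference with location-specific dependence on a spatial network

### 2.1 Assumptions on the confounder, exposure and outcome

Let $A$ be a known symmetric binary adjacency matrix on $n$ units, with degrees $1\le d_i\le d_{\max}$ and $D=\operatorname{diag}(d_i)$. Write $\overline V_i=d_i^{-1}\sum_jA_{ij}V_j$, and let $N_i$ consist of $i$ and its neighbors. As in Theorem 1 of PS, there are no measured covariates.

**Assumption 1.** The unmeasured confounder $U$ and the exposure $Z$ satisfy
$$X=\begin{pmatrix}U\\ Z\end{pmatrix}\sim N_{2n}(0,\Omega^{-1}),\qquad \Omega=\begin{pmatrix}G&Q\\ Q&H\end{pmatrix},$$
where $Q$ is diagonal, and $g_{ij}=h_{ij}=0$ for distinct non-adjacent $i,j$.

We call $(U_i,Z_i)$ a *linked* pair, and likewise $(U_i,U_j)$ and $(Z_i,Z_j)$ for adjacent $i,j$. Only these off-diagonal entries of $\Omega$ may be nonzero.

**Assumption 2.** Potential outcomes are
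$$Y_i(z,\overline z)=\beta_Zz+\beta_{\bar Z}\overline z+f_i(U_{N_i},\epsilon_i),$$
where the $\epsilon_i$ are independent standard normal variables, independent of $X$. The observed outcome is $Y_i=Y_i(Z_i,\overline Z_i)$.

Thus $\beta_Z$ is the local effect and $\beta_{\bar Z}$ is the interference effect. The data are $T$ independent realizations of $(Z,Y)$. They share $\Omega$, the $f_i$ and the effects, while $(U,Z,\epsilon)$ is drawn afresh. For a class $\mathcal C$ of models, define
$$R_T(\mathcal C)=\inf_{\widehat\beta}\sup_{\mathcal C}\mathbb E|\widehat\beta-\beta_{\bar Z}|.$$
Throughout, $T$ is fixed and $n$ grows.

### 2.2 The homogeneous model and three relaxations

A *reference model* is a PS model
$$G_0=\tau_U^2(D-\phi_UA),\qquad H_0=\tau_Z^2(D-\phi_ZA),\qquad Q_0=-\rho\tau_U\tau_ZD,$$
$$f_i=U_i+\beta_{\bar U}\overline U_i+\sigma_Y\epsilon_i,\tag{1}$$
with any fixed effects and with $\tau_U,\tau_Z,\sigma_Y,\rho>0$, $\phi_U,\phi_Z\in(0,1)$, $\rho^2<(1-\phi_U)(1-\phi_Z)$ and $\beta_{\bar U}\ne0$. The default simulation setting of PS is an example. Diagonalizing $D^{-1/2}AD^{-1/2}$ shows that the eigenvalues of its precision matrix $\Omega_0$ are bounded away from $0$ and $\infty$, uniformly in $n$.

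We consider three classes satisfying Assumptions 1 and 2.

* **The class $\mathcal P(K)$, on the ring.** Here $K^{-1}I\preceq\Omega\preceq KI$, the entry of $\Omega$ at each linked pair is at most $-1/K$, and $|\beta_Z|,|\beta_{\bar Z}|,\mathbb Ef_i^4\le K$.

* **The linear neighborhood $\mathcal L(\eta)$.** Equation (1) holds with the reference $\beta_{\bar U}$ and $\sigma_Y$. Both effects and all entries of $\Omega$ are within $\eta$ of their reference values.

* **The nonlinear neighborhood $\mathcal N_p(\eta)$.** Both effects and the diagonal entries of $G$ are within $\eta$ of their reference values. All other entries of $G$ and $H$ equal their reference values, and $Q_{ii}=-\rho\sqrt{g_{ii}h_{ii}}$ with the reference $\rho$. The term $d_i^{-1}\sum_jA_{ij}m_j(U_j)$ is added to (1), where each $m_j$ and its first $p$ derivatives are bounded in absolute value by $\eta$.

On the ring, both neighborhoods lie in $\mathcal P(K)$ when $\eta$ is small and $K$ is large.

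## 3 The number of realizations needed to estimate causal effects

Section 3.1 gives the rates on the ring, Section 3.2 the lower bounds for general networks, and Section 3.3 the estimators. Proofs are in the Supplementary Materials.

### 3.1 Minimax rates on the ring

**Theorem 1.** There is $K_0$ such that, for every $K\ge K_0$ and all sufficiently large $n$, the following hold on the ring, with $c,C>0$ depending only on $K$ and $T$.

(a) $R_1(\mathcal P(K))\ge c(\log n)^{-3/2}$.

(b) $c\sqrt{(\log n)/n}\le R_2(\mathcal P(K))\le C\sqrt{(\log n)/n}$.

(c) $cn^{-1/2}\le R_T(\mathcal P(K))\le Cn^{-1/2}$ for $T\ge3$.

(d) On the subclass where $\Omega$ is invariant under rotations of the ring, $R_1\le Cn^{-1/2}$.

Part (a) is not a failure of identification. By Lemma S.2, the law of one realization determines $\beta_{\bar Z}$ to within $Ce^{-cn}$ throughout $\mathcal P(K)$. Nor is it caused by the unknown $f_i$ alone, since these remain unknown in part (d).

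### 3.2 Lower bounds near the homogeneous model

**Theorem 2.** Fix a reference model, $d_{\max}$, $\eta>0$, an integer $p\ge0$, and $T$. There are $c,\kappa>0$ such that the following hold on every sufficiently large network with degrees between $1$ and $d_{\max}$.

(a) $R_1(\mathcal N_p(\eta))\ge c(\log n)^{-(p+3)/2}$.

(b) For the interference effect, and equally for the local effect,
$$R_1(\mathcal L(\eta))\ge cn^{-1/2+\kappa},\qquad R_2(\mathcal L(\eta))\ge c\sqrt{\frac{\log n}{n}},\qquad R_T(\mathcal L(\eta))\ge cn^{-1/2}.$$

The lower bounds in Theorem 1 follow by taking the ring and $p=0$.

The thresholds have an informal geometric explanation. Replacing $U$ by $U+tZ$ in (1) changes both effects and leaves the data unchanged. Only the forbidden entries that it creates in $\Omega$, between $U_i$ and a neighbor's $Z_j$, reveal the replacement. Now view each variable as a vector in $\mathbb R^T$. The unknown entries of $\Omega$ act through the lengths and successive inner products of the cycle $U_i,U_j,Z_j,Z_i$. For $T\le2$ these almost surely determine $U_i\cdot Z_j$, so heterogeneity can imitate a forbidden entry except near degenerate configurations. With $T=2$, one such configuration, $Z_i=0$, is observable. With $T=1$ the hidden $U_j$ must vanish too. With $T=3$ the cycle can fold, and the imitation fails.

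### 3.3 Estimators from two and three realizations

Let bold letters denote vectors over realizations, with unit indices taken modulo $n$. For three realizations, set
$$B_i(V)=\det(\mathbf Z_i,\mathbf V,\mathbf Z_{i-1})\det(\mathbf Z_i,\mathbf Z_{i+1},\mathbf Z_{i+2}).$$
For two, let $k_\omega(z)=\sin(\omega z)/(\pi z)$ with $\omega^2=2K\log n$, and set
$$B_i(V)=k_\omega(Z_i^{(1)})\,k_\omega(Z_i^{(2)})\det(\mathbf V,\mathbf Z_{i-1})\det(\mathbf Z_{i+1},\mathbf Z_{i+2}).$$
The upper bounds in Theorem 1(b, c) are attained by
$$\widehat\beta_{\bar Z}=\frac{\sum_iB_i(Y_i)}{\sum_iB_i(\overline Z_i)},\tag{2}$$
truncated to $[-K,K]$.

Three remarks are in order. (a) The estimator never fits $\Omega$ or the $f_i$. It uses $Z_{i-1}$ and $Z_{i+2}$ as negative controls for $U_{i+1}$. (b) Localizing at a degenerate value of a regressor is familiar from irregular panel models (Graham and Powell, 2012). (c) The sinc kernel and its logarithmic cost are familiar from density estimation for normal mixtures (Kim, 2014).

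## 4 Discussion

A CAR specification supplies the replication that a single map lacks, because it lets different locations stand in for one another. On the ring, three independent maps can replace it at no cost in rate for the interference effect. One map cannot. Since Theorem 2 covers all estimators, no choice of prior avoids this loss.

Our results have limits. We have not determined the exact rates for $T=1$, nor whether a uniformly consistent estimator over $\mathcal P(K)$ exists in that case. Our upper bounds concern only the interference effect on the ring. Finally, Theorem 2(b) lets the partial correlation between $U_i$ and $Z_i$ vary with $i$. Theorem 2(a) keeps it constant, as in Assumption 5 of PS, but perturbs their outcome model.

---

# Supplementary Materials

Constants $c,C>0$ may change between lines. They depend only on the quantities fixed in the theorem being proved, and $n$ is large.

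## Supplement A. Two general facts

We use Le Cam's bound for two mixtures. Suppose two priors on a class give an effect two fixed values at distance $t$, and the resulting laws of the data are at total variation distance at most $1/2$. Then the minimax absolute error is at least $t/4$.

We also use the following variance bound.

**Lemma S.1.** Let $\xi$ be centered Gaussian with covariance eigenvalues in $[1/K,K]$. Let $h_e\in L^2$ depend only on $\xi_{I_e}$, where each coordinate belongs to at most $m$ of the sets $I_e$. Then $\operatorname{Var}\sum_eh_e\le mK^2\sum_e\operatorname{Var}h_e$.

*Proof.* Let $\Sigma$ be the covariance, and let $P_e$ project linear functions of $\xi$ onto those of $\xi_{I_e}$. Then
$$\sum_e\|P_e(a^\top\xi)\|^2\le K\sum_e|(\Sigma a)_{I_e}|^2\le mK^2a^\top\Sigma a.$$
On the $q$th Wiener chaos, $E_e=\mathbb E(\cdot\mid\xi_{I_e})$ acts as $P_e^{\otimes q}$ (Janson, 1997, Chapter 4). Since $P_e^{\otimes q}\preceq P_e\otimes I$ for $q\ge1$, we have $\sum_eE_e\preceq mK^2I$ on centered functions. Center the $h_e$ and put $h=\sum_eh_e$. Then
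$$\|h\|^2=\sum_e\langle h_e,E_eh\rangle\le\Big(mK^2\sum_e\|h_e\|^2\Big)^{1/2}\|h\|.\qquad\square$$

## Supplement B. Identifiability and the upper bounds in Theorem 1

### B.1 A determinant identity

For a single realization, define two linear functionals of a variable $V$:
$$\mathcal D_i(V)=\det\mathbb E\big[(Z_i,V,Z_{i-1})^\top(Z_i,Z_{i+1},Z_{i+2})\big],$$
$$\mathcal D_i^\circ(V)=\det\mathbb E\big[(V,Z_{i-1})^\top(Z_{i+1},Z_{i+2})\mid Z_i=0\big].$$

**Lemma S.2.** Uniformly over $\mathcal P(K)$ and $i$,
$$\mathcal D_i(\overline Z_i)\ge c,\qquad|\mathcal D_i(Y_i)-\beta_{\bar Z}\mathcal D_i(\overline Z_i)|\le Ce^{-cn}.$$
The same holds for $\mathcal D_i^\circ$.

*Proof.* The covariance of a set $S$ of coordinates of $X$, given the others, is
$$\Omega_{SS}^{-1}=K^{-1}\sum_{m\ge0}(I-\Omega_{SS}/K)^m.$$
The matrix $I-\Omega_{SS}/K$ has nonnegative entries, entries at least $K^{-2}$ on links, and norm at most $1-K^{-2}$. If the shortest path of links within $S$ between two coordinates has length $l$, their conditional covariance therefore lies between $K^{-2l-1}$ and $K(1-K^{-2})^l$.

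Write $\langle\cdot,\cdot\rangle$ for covariance given $Z_i=0$. After deleting $Z_i$ and $U_{i+1}$, any path from $\{Z_{i-1},U_{i-1},U_i\}$ to $\{Z_{i+1},Z_{i+2}\}$ must go around the ring. Hence
$$\langle V,Z_l\rangle=\frac{\langle V,U_{i+1}\rangle\langle U_{i+1},Z_l\rangle}{\langle U_{i+1},U_{i+1}\rangle}+O(e^{-cn}),\qquad l=i+1,i+2,$$
for those three variables $V$, and trivially for $V=Z_i$ and $V=U_{i+1}$. So $\mathcal D_i^\circ(V)=O(e^{-cn})$ for all five. Using the display for $Z_{i-1}$ alone,
$$\mathcal D_i^\circ(Z_{i+1})=\frac{\langle Z_{i-1},U_{i+1}\rangle}{\langle U_{i+1},U_{i+1}\rangle}\langle Z_{i+1},Z_{i+1}\rangle\operatorname{Cov}(U_{i+1},Z_{i+2}\mid Z_i,Z_{i+1})+O(e^{-cn}).$$
This is at least $c$, because of the paths $Z_{i-1},U_{i-1},U_i,U_{i+1}$ and $U_{i+1},U_{i+2},Z_{i+2}$. For a coordinate $V$ of $X$, the Schur complement gives $\mathcal D_i(V)=\operatorname{Var}(Z_i)\mathcal D_i^\circ(V)$, so the same conclusions hold for $\mathcal D_i$.

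It remains to treat $V=f_i$. Since $\mathbb E(Z_l\mid U_{N_i},\epsilon_i)$ is linear in $U_{N_i}$, replacing $f_i$ by its linear projection on $U_{N_i}$ leaves $\mathcal D_i(f_i)$ unchanged. The projection has bounded coefficients, so $\mathcal D_i(f_i)=O(e^{-cn})$.

The same argument applies under the Gaussian law given $Z_i=0$. There $f_i$ still has a bounded second moment, because by Bayes' rule conditioning multiplies the density of $U_{N_i}$ by at most $K$. Linearity and $\overline Z_i=(Z_{i-1}+Z_{i+1})/2$ finish the proof. $\square$

### B.2 Proof of the upper bounds

For independent and identically distributed pairs $(a_t,b_t)$ of vectors in $\mathbb R^T$, expanding the determinants gives
$$\mathbb E[\det(a_1,\dots,a_T)\det(b_1,\dots,b_T)]=T!\det\mathbb E(a_1b_1^\top).\tag{S.1}$$
Below, $V_i$ is $Y_i$ or $\overline Z_i$.

**Three realizations.** By (S.1), $\mathbb EB_i(V_i)=6\mathcal D_i(V_i)$. Also $\mathbb EB_i(V_i)^2\le C$. For $T>3$, use the first three realizations.

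**Two realizations.** Each entry of $(V_i,Z_{i-1})^\top(Z_{i+1},Z_{i+2})$ has the form $W=W_0+W_1Z_i$. Here $W_0$ and $W_1$ have bounded second moments and depend only on the coordinates of $(X,\epsilon)$ other than $Z_i$. Given those coordinates, $Z_i$ is normal with variance in $[1/K,K]$. Thus
$$|\mathbb E(e^{\mathrm isZ_i}W)|\le C(1+|s|)e^{-s^2/(2K)}.$$
Since $k_\omega(z)=(2\pi)^{-1}\int_{-\omega}^{\omega}e^{\mathrm isz}ds$, Fourier inversion gives
$$\mathbb E[k_\omega(Z_i)W]=p_i(0)\,\mathbb E(W\mid Z_i=0)+O(1/n),$$
where $p_i$ is the density of $Z_i$ and $c\le p_i(0)\le C$. By (S.1),
$$\mathbb EB_i(V_i)=2p_i(0)^2\mathcal D_i^\circ(V_i)+O(1/n).$$
Moreover, $\int k_\omega^2=\omega/\pi$ and $|zk_\omega(z)|\le1$, so $\mathbb E[k_\omega(Z_i)^2W^2]\le C\omega$. By independence of the realizations, $\mathbb EB_i(V_i)^2\le C\omega^2\le C\log n$.

**The ratio.** Let $\widehat N$ and $\widehat D$ be the numerator and denominator of (2), divided by $n$. Put $r_n^2=1/n$ for three realizations and $r_n^2=(\log n)/n$ for two. By Lemmas S.1 and S.2, both variances are at most $Cr_n^2$, while $\mathbb E\widehat D\ge c_0>0$ and $\mathbb E(\widehat N-\beta_{\bar Z}\widehat D)=O(1/n)$. Now
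$$|\widehat\beta_{\bar Z}-\beta_{\bar Z}|\le\frac2{c_0}|\widehat N-\beta_{\bar Z}\widehat D|+2K\,\mathbf 1\{\widehat D<c_0/2\},$$
and Chebyshev's inequality bounds the risk by $Cr_n$.

**One realization with rotation-invariant $\Omega$.** Let
$$\widehat M(V)=n^{-1}\sum_i(Z_i,V_i,Z_{i-1})^\top(Z_i,Z_{i+1},Z_{i+2}).$$
Only the second row of the expected summand can depend on $i$, so $\det\mathbb E\widehat M(V)=n^{-1}\sum_i\mathcal D_i(V_i)$. Each entry has variance $O(1/n)$ by Lemma S.1. By Lemma S.2, the ratio $\det\widehat M(Y)/\det\widehat M(\overline Z)$ is Lipschitz in a fixed neighborhood of the expected matrices, at which it equals $\beta_{\bar Z}+O(e^{-cn})$. The matrices leave that neighborhood with probability $O(1/n)$. Truncating to $[-K,K]$ proves part (d). $\square$

## Supplement C. Proof of Theorem 2(a)

We choose a prior under which $g_{jj}$ acts as a noisy measurement of $Z_j$, and let $m_j$ pass this measurement to the neighbors' outcomes.

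**The prior on the precision matrix.** Put $a_j=\sqrt{(G_0)_{jj}}$ and $r_j=\rho\sqrt{(H_0)_{jj}}$. For $\theta\in[-\eta',\eta']^n$, obtain $\Omega_\theta$ from $\Omega_0$ by setting
$$g_{jj}=(a_j+\theta_j)^2,\qquad Q_{jj}=-r_j(a_j+\theta_j).$$
Fix $\eta'\le\eta/4$ small enough that these matrices are allowed in $\mathcal N_p(\eta)$ and have eigenvalues in $[c,C]$.

Let $\omega=C_1\sqrt{\log n}$ and $v=c_1/\omega^2$, where $C_1$ is large and then $c_1\le1$ is small. Give $\theta$ the density proportional to
$$\det(\Omega_\theta)^{-1/2}\exp\{-|\theta|^2/(2v)\}$$
on the cube. The determinant cancels the Gaussian normalizing constant. Given $X$, the $\theta_j$ are therefore independent, with laws
$$N\left(\frac{v(r_jU_jZ_j-a_jU_j^2)}{1+vU_j^2},\ \frac v{1+vU_j^2}\right)\tag{S.2}$$
conditioned to lie in $[-\eta',\eta']$. Independently, draw $\zeta_j\sim N(0,v)$ conditioned to the same interval.

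**The prior on the outcome model.** Fix a smooth $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$t=c_2v\,\omega^{-p-1},\qquad b_j(u)=\frac t{r_jv}\,\frac{\sin^2(\omega u)}u\,\psi(u/\omega),$$
$$m_j(u)=b_j(u)\{\theta_j(1+vu^2)+a_jvu^2\}+\zeta_j\sqrt{1-b_j(u)^2(1+vu^2)}.$$
The $l$th derivative of $\sin^2(\omega u)/u$ is $O(\omega^{l+1})$. Hence $b_j$ and its first $p$ derivatives are at most $Cc_2$ in absolute value. On the support of $b_j$, the function $vu^2$ and its derivatives are bounded. For small $c_2$, then, $m_j$ is well defined and meets the bounds required in $\mathcal N_p(\eta)$.

The two priors, indexed by $\pm$, use $\Omega_\theta$, the functions $\pm m_j$, and the reference interference effect shifted by $\mp t/2$. Since $t\asymp(\log n)^{-(p+3)/2}$, it suffices to show that the two laws of $(Z,Y)$ are $O(1/n)$ apart in total variation.

**Removing the truncation.** For large $C_1$, the event $\|X\|_\infty\le\omega$ has probability at least $1-1/n$. On it, $\psi(U_j/\omega)=1$, and the means in (S.2) are at most $Cc_1\le\eta'/2$ in absolute value. Each truncation then removes mass at most $2e^{-\eta'^2/(8v)}\le n^{-2}$. At a total cost of $O(1/n)$, we may keep the law of $X$ and drop the truncations.

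By (S.2), the variables $m_j(U_j)$ then become independent $N(t\sin^2(\omega U_j)Z_j,\ v)$ given $X$, on the same event. Let $Y^0$ be computed from $(X,\epsilon)$ with (1) and the reference effects. Up to $O(1/n)$ in total variation, the data consist of $Z$ and
$$Y_i^\pm=Y_i^0\mp\frac1{d_i}\sum_jA_{ij}\Big\{\frac t2\cos(2\omega U_j)Z_j+\sqrt v\,\xi_j\Big\},\tag{S.3}$$
where $\xi$ is standard normal and independent of $(X,\epsilon)$.

**The hidden phases are nearly uniform.** Consider the original joint law of $(\theta,X,Y^0)$. Given $\theta$, $Z$, $Y^0$ and $U_{-j}$, the variable $U_j$ is normal with precision at most $g_{jj}+(1+d_{\max}\beta_{\bar U}^2)/\sigma_Y^2\le C$. The $l$th Fourier coefficient of $2\omega U_j$ modulo $2\pi$ is thus at most $e^{-cl^2\omega^2}$ in modulus. For large $C_1$, this phase is within $n^{-2}$ of uniform in total variation.

By averaging, the same holds given only $(Z,Y^0)$ and the earlier phases. At a further cost of $1/n$, we may therefore replace all phases by independent uniform variables, independent of $(Z,Y^0)$. The vector of braces in (S.3) is then symmetric given $(Z,Y^0)$, so both signs give the same law. $\square$

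## Supplement D. Reducing Theorem 2(b) to an approximation problem

Building two priors from a polynomial approximation is a known strategy (e.g., Cai and Low, 2011). Here the mixtures are dependent across units, and Lemma S.3 supplies the comparison that this requires.

### D.1 Perturbations of a Gaussian law

**Lemma S.3.** Let $\gamma$ be centered Gaussian on $\mathbb R^N$ with covariance eigenvalues in $[c,C]$, and let $o$ be a subset of the coordinates. Let $\Phi$ and $F$ be smooth, with zero gradient at the origin and Hessians of operator norm at most $\delta$. Put $\nu\propto e^\Phi\gamma$. For $\delta$ below a constant,
$$\big|\operatorname{Var}_\nu\mathbb E_\nu(F\mid o)-\operatorname{Var}_\gamma\mathbb E_\gamma(F\mid o)\big|\le C\delta^3N.$$

*Proof.* We use two standard consequences of the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014). If $\nu\propto e^{-V}dx$ with $\nabla^2V\succeq I/2$, then
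$$\operatorname{Var}_\nu h\le2\,\mathbb E_\nu|\nabla h|^2,\qquad \mathsf W_2(\mu,\nu)^2\le4\,\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2,$$
where $\mathsf W_2$ is the quadratic Wasserstein distance. The first is the Poincaré inequality. The second combines the transport and logarithmic Sobolev inequalities.

*Unconditional variances.* Temporarily allow $\gamma$ any mean, and allow both gradients at that mean to have length up to $\delta R$. Put $B=\sqrt N+R$. We claim
$$|\operatorname{Var}_\nu F-\operatorname{Var}_\gamma F|\le C\delta^3B^2.\tag{S.4}$$
An affine change of variables reduces this to $\gamma=N(0,I)$. Then $\mathsf W_2(\gamma,\nu)\le C\delta B$, and hence $\mathbb E_\nu|x|^2\le CB^2$.

Let $P_r$ be the Ornstein–Uhlenbeck semigroup and $g=\int_0^\infty(P_rF-\mathbb E_\gamma F)\,dr$. Then $x\cdot\nabla g-\Delta g=F-\mathbb E_\gamma F$. From $\nabla P_r=e^{-r}P_r\nabla$ we get $|\nabla g(x)|\le\delta(|x|+B)$ and $\|\nabla^2g\|\le\delta$. Integration by parts gives
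$$\operatorname{Var}_\gamma F=\mathbb E_\gamma(\nabla F\cdot\nabla g),\qquad\operatorname{Var}_\nu F=\mathbb E_\nu(\nabla F\cdot\nabla g)+\operatorname{Cov}_\nu(F,\nabla\Phi\cdot\nabla g).$$
Both inner products have gradient at most $2\delta^2(|x|+B)$. The two expectations therefore differ by at most $C\delta^2B\,\mathsf W_2(\gamma,\nu)$. By the Poincaré inequality, the covariance is at most $C(\delta B)(\delta^2B)$ in absolute value. This proves (S.4).

*Conditional variances.* Put $w(o)=\operatorname{Var}_\gamma(F\mid o)$. Given $o$, the law $\gamma$ is Gaussian with fixed covariance and a mean that is a bounded linear function of $o$. Applying (S.4) with $R=C|o|$ gives
$$\mathbb E_\nu|\operatorname{Var}_\nu(F\mid o)-w(o)|\le C\delta^3N.$$
Write the remaining coordinates as their conditional mean plus a Gaussian residual. Apply the Poincaré inequality in that residual, first to $F$ and then to the difference of its versions at $o$ and $o'$. This yields
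$$\sqrt{w(o)}\le C\delta(\sqrt N+|o|),\qquad|\sqrt{w(o)}-\sqrt{w(o')}|\le C\delta|o-o'|.$$
Hence $|\mathbb E_\nu w-\mathbb E_\gamma w|\le C\delta^2\sqrt N\,\mathsf W_2(\gamma,\nu)\le C\delta^3N$. Combine these bounds with (S.4) at $R=0$ and the law of total variance. $\square$

### D.2 Two mixtures

From now on, $\gamma$ is the reference law of all $T$ realizations of $(U,Z,Y)$. We call the vectors $u_i,z_i,y_i\in\mathbb R^T$ *nodes*, and $o=(z,y)$ is the data. The precision matrix of $\gamma$ has eigenvalues in $[c,C]$ and couples only units within distance two.

For an ordered adjacent pair $e=(i,j)$, the *window* consists of $u_i,u_j,z_j,z_i$. Let $S_e\in[0,\infty)^8$ list the four squared lengths $|x_v|^2$ of these nodes and the four quantities $|x_v+x_w|^2$ for linked pairs. Linked inner products are linear in $S_e$.

Fix $\eta'$ as a sufficiently small multiple of $\eta$. Let $\mathcal E(M)$ consist of the finite sums
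$$L(S)=\sum_lc_le^{-\theta_l\cdot S},\qquad\theta_l\in[0,\eta']^8,\qquad\sum_l|c_l|\le M.$$

For a function $h$ of the window, let $[h]_e$ be the infimum of $\|r\|_{L^2(\gamma)}$ over functions $r$ that depend only on units within distance two of $i$ or $j$ and satisfy $\mathbb E_\gamma(r\mid o)=\mathbb E_\gamma(h\mid o)$. This is a seminorm. Since conditioning reduces variance, Lemma S.1 gives
$$\operatorname{Var}_\gamma\mathbb E_\gamma\Big(\sum_eh_e\,\Big|\,o\Big)\le C\sum_e[h_e]_e^2.\tag{S.5}$$

**Lemma S.4.** Suppose $M\ge1$, $L\in\mathcal E(M)$, and $[u_i\cdot z_j-L(S_e)]_e\le\varepsilon$ for every $e$. Then the minimax error for either effect over $\mathcal L(\eta)$ is at least
$$c\min\{\varepsilon^{-1}n^{-1/2},\ M^{-1}n^{-1/3}\}.$$

*Proof.* Let $s$ be a small constant times this minimum, and put $t=-s/(\tau_U^2\phi_U)$. Split $L=L^+-L^-$ according to the signs of its coefficients.

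Under the first hypothesis, use the reference effects, and give $(u,z)$ the density proportional to its reference density times $\prod_e\{1+sL^-(S_e(u,z))\}$. Expanding the product shows that this is a finite mixture of Gaussian laws. Each has independent realizations with a common precision matrix satisfying Assumption 1. That matrix is entrywise within $C\eta'$ of $\Omega_0$, because each window contributes at most one exponential and windows have bounded overlap.

Under the second hypothesis, the confounder is $u'=u+tz$, and the effects are decreased by $(t,t\beta_{\bar U})$. By (1), the conditional law of $y$ given $(u,z)$ is unchanged. With $x=(u,z)$ and $x'=(u',z)$, define $\Omega_t$ for one realization by
$$x'^\top\Omega_tx'=x^\top\Omega_0x+2s\sum_{e=(i,j)}u_iz_j.$$
For adjacent $i,j$, the coefficient of $u_i'z_j$ is $2t\tau_U^2\phi_U+2s=0$. All other terms are squares or products of linked variables. So $\Omega_t$ satisfies Assumption 1 and is within $Cs$ of $\Omega_0$. Give $(u',z)$ the density proportional to the Gaussian density with precision $\Omega_t$ times $\prod_e\{1+sL^+(S_e(u',z))\}$. Both hypotheses are now mixtures over $\mathcal L(\eta)$.

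The two laws of $(u,z,y)$ are the endpoints of $\nu_\lambda\propto e^{\Phi+\lambda F}\gamma$, $0\le\lambda\le1$, where
$$\Phi=\sum_e\log\{1+sL^-(S_e(u,z))\},$$
$$F=\sum_e\big[\log\{1+sL^+(S_e(u+tz,z))\}-s\,u_i\cdot z_j\big]-\Phi.$$
Each $\theta_l\cdot S_e$ is a nonnegative quadratic form with bounded coefficients. So $e^{-\theta_l\cdot S_e}$ is even and bounded, with bounded first and second derivatives. It follows that $\Phi+\lambda F$ and $F$ satisfy the conditions of Lemma S.3 with $\delta=CsM$. Taylor's theorem gives
$$F=-s\sum_e\{u_i\cdot z_j-L(S_e)\}+\sum_eh_e,$$
where $h_e$ depends on window $e$ and $\|h_e\|_{L^2(\gamma)}\le Cs^2M^2$. By Lemma S.3 and (S.5),
$$\operatorname{Var}_{\nu_\lambda}\mathbb E_{\nu_\lambda}(F\mid o)\le Cn(s^2\varepsilon^2+s^3M^3)\le1.$$
The $\lambda$-derivative of the log density of $o$ is $\mathbb E_{\nu_\lambda}(F\mid o)-\mathbb E_{\nu_\lambda}F$. Integrating over $\lambda$ bounds the total variation distance between the two data laws by $1/2$. Each effect differs by at least $cs$, since $\beta_{\bar U}\ne0$. $\square$

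### D.3 From polynomials to mixtures

Let $\Lambda$ be twice a uniform upper bound on the covariance eigenvalues of $\gamma$. Let $\|\cdot\|_*$ be the $L^2$ norm when the four nodes of a window are independent $N(0,\Lambda I_T)$. Comparing Gaussian densities gives
$$\|hw\|_{L^2(\gamma)}\le C\|h\|_*\tag{S.6}$$
for every function $h$ of the window and every weight $w$ bounded by a fixed polynomial in a bounded number of nodes. In particular, $[h]_e\le C\|h\|_*$.

Say that a polynomial in $S$ has *order $k$* if, for a constant $C_0$ independent of $k$, its degree is at most $C_0k$ and its absolute coefficients in each degree $m$ sum to at most $C_0^k/m!$. Up to a change in $C_0$, this property is preserved under products of boundedly many factors. It can also be checked with linked inner products and squared lengths as the variables.

**Lemma S.5.** If $P$ has order $k\ge1$, there is $L\in\mathcal E(C^k)$ with $\|P-L\|_*\le e^{-k}$.

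*Proof.* Let $J=C_1k$ for a large integer $C_1$. Put $h=\eta'/J$ and $w_a=1-e^{-hS_a}$. A monomial of degree $m$ has the expansion
$$S^\alpha=h^{-m}\prod_a\{-\log(1-w_a)\}^{\alpha_a}=h^{-m}\sum_{\mathbf j}b_{\mathbf j}w^{\mathbf j},\qquad b_{\mathbf j}\ge0.$$
Let $L_\alpha$ keep the terms with $|\mathbf j|\le J$. It is a combination of exponentials with exponents in $[0,\eta']^8$. Its absolute coefficients sum to at most
$$h^{-m}\sum_{|\mathbf j|\le J}b_{\mathbf j}2^{|\mathbf j|}\le h^{-m}4^J\sum_{\mathbf j}b_{\mathbf j}2^{-|\mathbf j|}\le4^Jh^{-m}.$$
Replacing each monomial of $P$ in this way gives $L\in\mathcal E(C_0^k4^Je^{1/h})\subset\mathcal E(C^k)$.

We always have $0\le S^\alpha-L_\alpha\le S^\alpha$. If every $S_a\le1/(4h)$, then $w_a\le1/4$, and comparison with the series at $2w$ gives $S^\alpha-L_\alpha\le2^{-J}4^mS^\alpha$. The complementary event has probability at most $Ce^{-cJ}$, and $S^\alpha$ has $L^4$ norm at most $C^{m+1}m!$. Summing over monomials gives $\|P-L\|_*\le C_2^ke^{-cJ}$, with $C_2$ and $c$ independent of $C_1$. Take $C_1$ large. $\square$

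## Supplement E. Proof of Theorem 2(b)

Lemma S.4 with $L=0$ gives the bound $cn^{-1/2}$ for every $T$.

For the other two bounds, take $k=\lfloor c_3\log n\rfloor$, with $c_3$ small enough that Lemma S.5 gives $M\le n^{1/12}$. The second term in Lemma S.4 is then at least $n^{-5/12}$. It suffices to find $P$ of order $k$ such that, for every $e$,
$$[u_i\cdot z_j-P(S_e)]_e\le\begin{cases}Ce^{-ck},&T=1,\\ Ck^{-1/2},&T=2.\end{cases}\tag{S.7}$$

### E.1 One realization

Let $\omega^2=c_4k$ and
$$P=(u_iu_j)(u_jz_j)\sum_{m=1}^k\frac{(-1)^{m-1}\omega^{2m}}{(2m)!}(u_j^2)^{m-1}.$$
This has order $k$, since $\omega^{2m}/(2m)!\le e^{\omega^2}/m!$. For small $c_4$, Taylor's theorem and Gaussian moments give
$$\|u_iz_j\{1-\cos(\omega u_j)\}-P\|_*\le C(C\omega^2/k)^{k+1}\le Ce^{-k}.$$
Given all other nodes, $u_j$ is normal with variance at least $c$ and a mean depending only on units within distance two. The corresponding conditional expectation of $u_iz_j\cos(\omega u_j)$ is at most $|u_iz_j|e^{-c\omega^2}$ in absolute value. Hence $[u_iz_j\cos(\omega u_j)]_e\le Ce^{-ck}$, which proves (S.7) for $T=1$.

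### E.2 Two realizations

Nodes now lie in the plane. In terms of their polar angles, set
$$\alpha_1=\angle u_i-\angle u_j,\qquad\alpha_2=\angle u_j-\angle z_j,\qquad\alpha_3=\angle z_i-\angle u_i.$$
The four *linked cosines* are $\cos\alpha_1,\cos\alpha_2,\cos\alpha_3$ and $q=\cos(\alpha_1+\alpha_2+\alpha_3)$. The target is $u_i\cdot z_j=|u_i||z_j|\cos(\alpha_1+\alpha_2)$.

Let $\ell_1,\dots,\ell_6$ be the three angles $\alpha_l$ and their three pairwise sums. For integers $J\ge1$, multiply the target by a Riesz product:
$$W_J=(u_i\cdot z_j)\prod_{l=1}^6\{1-\cos(2\cdot3^lJ\ell_l)\}.$$

**Step 1: $W_J$ is a polynomial apart from radial denominators.** Let $g$ be a trigonometric polynomial with $g(-\alpha)=g(\alpha)$. Put $g_0=g$ and $q_0=q$. For $l=1,2,3$, obtain $g_l,q_l$ by reversing the sign of $\alpha_l$. Consider the Lagrange-type polynomial in an indeterminate $\xi$,
$$\sum_{l=0}^3g_l\prod_{l'\ne l}(\xi-q_{l'}).$$
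Since $g$ and $q$ are even, each sign reversal permutes the pairs $(g_l,q_l)$. The coefficients are therefore even in each $\alpha_l$ separately, and so are polynomials in the $\cos\alpha_l$. At $\xi=q$ the expression equals
$$g\prod_{l=1}^3(q-q_l)=-8g\prod_{l=1}^6\sin\ell_l.$$
Thus $g\prod_l\sin\ell_l$ is a polynomial in the four linked cosines.

The function $W_J/(|u_i||z_j|)$ has this form, because $\sin\ell_l$ divides $1-\cos(2\cdot3^lJ\ell_l)=2\sin^2(3^lJ\ell_l)$. The resulting $g$ is even, has degree $O(J)$, and has absolute Fourier coefficients summing to $O(J^6)$. Expanding in Chebyshev polynomials gives a polynomial in the linked cosines of degree $O(J)$, with absolute coefficients summing to at most $C^J$.

Negating $u_i$ or $z_j$ changes the sign of $W_J$, while negating $u_j$ or $z_i$ does not. By averaging over these reflections with the matching signs, we may discard all monomials with other parities. Write each linked cosine as an inner product divided by two lengths, and multiply by $|u_i||z_j|$. Every length now has an even exponent.

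Hence $W_J$ is a combination of monomials in the linked inner products and the $|x_v|^{\pm2}$, with absolute coefficients summing to at most $C^J$. Each monomial is homogeneous of degree one in $S$. Each $|x_v|^2$ has exponent at least $-C_3J$, for a fixed integer $C_3\ge1$.

**Step 2: the added oscillations are hard to observe.** We claim that, for every function $h$ of the four lengths,
$$[(W_J-u_i\cdot z_j)h]_e\le CJ^{-2}\|h\|_*.\tag{S.8}$$
Expanding the product writes $W_J-u_i\cdot z_j$ as a combination, with bounded coefficients, of the terms
$$|u_i||z_j|\cos\Big(\alpha_1+\alpha_2+2J\sum_l\sigma_l3^l\ell_l\Big),\qquad\sigma\in\{-1,0,1\}^6\setminus\{0\}.$$
In each $\ell_l$, the hidden angles $\angle u_i$ and $\angle u_j$ have coefficients in $\{-1,0,1\}$, not both zero. Take the largest $l$ with $\sigma_l\ne0$, and a hidden angle $\vartheta$ that occurs in $\ell_l$. Its frequency in this term has absolute value at least $2J(3^l-\sum_{l'<l}3^{l'})-1\ge J$.

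Condition on everything except $\vartheta$. Under $\gamma$, its density $\pi$ is proportional to $\exp\{w\cos(\vartheta-\vartheta_0)\}$. Here $w$ is the length of that node times the length of a bounded linear combination of nodes within distance two. Since $|\pi''|\le(w+w^2)\pi$, two integrations by parts bound the conditional expectation of the cosine by $(w+w^2)/J^2$ in absolute value. Now (S.6) gives (S.8).

**Step 3: clearing the denominators.** For $1\le m\le k$, let $\chi_m$ be the projection of the constant $1$ onto $\operatorname{span}(s^m,\dots,s^k)$ in $L^2(e^{-s}ds)$. In terms of Laguerre polynomials, the functions $s^mL_l^{(2m)}(s)$, $l\ge0$, form a complete orthogonal system with squared norms $(l+2m)!/l!$. Their generating function gives
$$\int_0^\infty s^mL_l^{(2m)}(s)e^{-s}ds=m!\binom{m+l-1}l.$$
Using $(m+l)!^2\le l!\,(l+2m)!$, we obtain
$$\|1-\chi_m\|^2=\sum_{l>k-m}\frac{m^2\,(m+l-1)!^2}{l!\,(l+2m)!}\le\sum_{l>k-m}\frac{m^2}{(m+l)^2}\le\frac{m^2}k.$$
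Also $\|\chi_m\|\le1$. Expanding $\chi_m$ in ordinary Laguerre polynomials therefore bounds its coefficient of $s^a$ by $(k+1)2^k/a!$ in absolute value.

For $C_3J\le k$, define
$$\Pi_J=\prod_v\chi_{C_3J}\big(|x_v|^2/(2\Lambda)\big),$$
with the product over the four nodes. Under the law defining $\|\cdot\|_*$, the four arguments are independent standard exponential variables. Since $\chi_m$ is a projection of $1$,
$$\|1-\Pi_J\|_*^2=1-\|\chi_{C_3J}\|^8\le CJ^2/k.\tag{S.9}$$
The polynomial $\Pi_J$ has order $k$ and is divisible by $\prod_v|x_v|^{2C_3J}$. By Step 1, $W_{J'}\Pi_J$ is a polynomial in $S$ of order $k$ for every $J'\le J$.

**Step 4: summing over frequencies.** Let $J_*$ be a power of two with $k^{1/4}\le J_*<2k^{1/4}$. For large $k$ we have $C_3J_*\le k$. Set
$$P=W_1\Pi_1+\sum_{J=2,4,\dots,J_*}(W_J-W_{J/2})\Pi_J,$$
where the sum runs over powers of two. This polynomial has order $k$, and
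$$u_i\cdot z_j-P=(u_i\cdot z_j-W_{J_*})+W_1(1-\Pi_1)+\sum_{J=2,4,\dots,J_*}(W_J-W_{J/2})(1-\Pi_J).$$
Apply (S.8) to the first term and to the sum, and (S.6) to the middle term. With (S.9), this gives
$$[u_i\cdot z_j-P]_e\le C\Big(\frac1{J_*^2}+\frac1{\sqrt k}+\sum_{J=2,4,\dots,J_*}\frac1{J^2}\cdot\frac J{\sqrt k}\Big)\le\frac C{\sqrt k}.$$
This proves (S.7) for $T=2$, and completes the proofs of Theorems 1 and 2. $\square$
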